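\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fm}{\|f\|_\infty}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bib}{\par\smallskip\noindent}

\title{The Volume of Transport Quantile Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The volumes of center-outward quantile regions have been proposed as measures of multivariate risk. These regions are not affine-equivariant, so a change of units may inflate them. We study the factor by which a smallest set of the same probability must be dilated to reach their volume. For every spherical log-concave reference measure, the worst value of this factor over all log-concave distributions on $\R^d$ has exact order $\log d$, with no restriction on the covariance. The factor also remains bounded over heavy-tailed classes containing the Student distributions. The customary spherical uniform reference behaves differently. Its worst factor is at least of order $d$ for log-concave distributions, at least of order $\sqrt d$ for Gaussian ones, and infinite for elliptical $t_3$ distributions when $d\ge6$. For standardized log-concave distributions it is bounded by a universal constant. The $\log d$ bound rests on a new regularity estimate: the potential $\psi$ transporting the uniform distribution on any convex body to any density $f$ with $f^{-1/d}$ convex satisfies $h'\nabla^2\psi(u)h\le 2d\,\{\psi(u+h)+\psi(u-h)-2\psi(u)\}$. The constant is optimal up to a factor four.
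\end{abstract}

\maketitle

\section{Introduction}

Measure transportation provides every absolutely continuous distribution on $\R^d$ with nested quantile regions of prescribed probability content (Chernozhukov et al.\ 2017; Hallin et al.\ 2021). Beirlant et al.\ (2019) proposed the volumes of these regions as risk indicators and as the basis of multivariate QQ plots. The same regions are now used as prediction sets (Thurin et al.\ 2025; Klein et al.\ 2025), and their volume then measures efficiency. Both uses presuppose that a large volume reflects a dispersed distribution, rather than a property of the transport. This paper determines to what extent that is true.

\subsection{Quantile regions and their volumes}

Throughout, $d\ge2$, $\B$ is the closed unit ball of $\R^d$, and $|A|$ is the Lebesgue measure of $A$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line.

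Let $\mu$ be a \emph{reference} probability measure whose density is a nonincreasing function of $\|u\|$, and define $r_p$ by $\mu(r_p\B)=p$ for $p\in(0,1)$. Let $X$ have distribution $\PP$ and density $f$. By McCann (1995), there is a convex potential $\psi$ whose gradient pushes $\mu$ forward to $\PP$, and this gradient is unique $\mu$-almost everywhere. The quantile region of order $p$ and its volume are
\[
R_\mu(p):=\partial\psi(r_p\B),\qquad V_\mu(p):=|R_\mu(p)|,
\]
and $\PP(R_\mu(p))=p$. The \emph{center-outward} regions correspond to the spherical uniform reference $\U_d$, under which radius and direction are independent and uniform. Its density is proportional to $\|u\|^{1-d}$ on $\B$, and is not log-concave. The Lebesgue-uniform distribution on $\B$ and the standard Gaussian are log-concave references.

The benchmark is the generalized quantile function of Einmahl and Mason (1992),
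\[
V_*(p):=\inf\{|A|:\ \PP(A)\ge p\},
\]
which is multiplied by $|\det M|$ when $X$ is replaced with $MX$. We call
\[
\Ex_\mu(X,p):=\big(V_\mu(p)/V_*(p)\big)^{1/d}\ \ge 1
\]
the \emph{excess} of the quantile region. An upper bound on the excess over an affine-invariant class of distributions says that the regions are nearly as small as possible. It also says that their volumes are nearly affine-equivariant.

We work with the classes of Borell (1975). For $0\le\alpha<\infty$, write $\PP\in\Cl_\alpha$ if $f^{-1/(d+\alpha)}$ is convex, the value $+\infty$ being allowed, and write $\PP\in\Cl_\infty$ if $f$ is log-concave. These classes are affine-invariant and decrease as $\alpha$ increases. The Student distributions with $\alpha$ degrees of freedom belong to $\Cl_\alpha$. We always take $f$ upper semicontinuous. A density in $\Cl_0$ then has compact convex upper level sets at positive levels. It also has a finite maximum $\fm$, because $\|x\|^{-d}$ is not integrable near the vertex of a cone.

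\subsection{Volumes as measures of risk}

For an elliptical risk with scatter matrix $\Sigma$ and radial quantile function $Q_R$, Beirlant et al.\ (2019, Section 4) give the center-outward volume as
\begin{equation}\label{ell}
(\det\Sigma)^{1/2}\,|\B|\,Q_R(p)^d .
\end{equation}
This is the volume of an ellipsoid, and equals $V_*(p)$ when the density is unimodal. The calculation transports the standardized vector and then undoes the standardization. The resulting map is in general not a gradient, so \eqref{ell} need not be the center-outward volume of $X$ itself. Zhang et al.\ (2026) recover the ellipsoid by adapting the transport cost to $\Sigma$. We know of no earlier bound on the excess that is uniform in $\Sigma$, even in fixed dimension, beyond cases in which the transport is explicit.

The difficulty is one of regularity. The volume $V_\mu(p)$ is an integral of $\det\nabla^2\psi$. To compare it with $(\det\Sigma)^{1/2}$, each second derivative of $\psi$ must be bounded by the spread of $X$ \emph{in the corresponding direction}. The interior estimates of Caffarelli (1992) have constants that depend on the shapes of the two domains. The explicit bounds of Caffarelli (2000), Kolesnikov (2011), Colombo and Fathi (2021) and Carlier et al.\ (2024) require a Gaussian or similarly smooth source, and further conditions on the target. For general log-concave pairs, Klartag and Kolesnikov (2015) control the fluctuations of the eigenvalues of $\nabla^2\psi$ under $\mu$. That does not control volumes, to which sets of very small probability may contribute most.

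\subsection{Outline of the paper}

Section 2 proves the required estimate (Theorem \ref{thm:reg}). It holds for any log-concave source and any target in $\Cl_0$, with a constant that does not depend on the target. Section 3 treats log-concave references and contains the main result: for every such reference and each fixed $p\in[1/2,1)$,
\[
\sup_{X\text{ log-concave in }\R^d}\Ex_\mu(X,p)\ \asymp\ \log d
\]
(Theorems \ref{thm:up} and \ref{thm:low}). The supremum over each $\Cl_\alpha$, $\alpha>0$, is finite. Section 4 shows that both statements fail for $\U_d$, and that the center-outward volume can exceed \eqref{ell} by an unbounded factor in fixed dimension (Theorem \ref{thm:Ulow}). It also shows that standardization removes the problem for log-concave risks (Theorem \ref{thm:Uup}). Section 5 concludes.

\section{A second-difference inequality for transport potentials}

In this section $\mu$ need not be spherical.

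\begin{theorem}\label{thm:reg}
Let $\mu$ have a log-concave density $g$, and let $\Omega$ be the interior of its support. Let $\PP\in\Cl_0$, and let $\psi$ be a convex function whose gradient pushes $\mu$ forward to $\PP$. Then $\nabla\psi$ is locally Lipschitz on $\Omega$. Moreover, for every $h\in\R^d$ and almost every $u$ such that $u\pm h\in\Omega$,
\begin{equation}\label{key}
h'\nabla^2\psi(u)h\le 2N\,\big\{\psi(u+h)+\psi(u-h)-2\psi(u)\big\},
\end{equation}
where
\[
N:=d+\log\frac{\|g\|_\infty}{\min\{g(u+h),g(u-h)\}} .
\]
\end{theorem}

The proof regards $\nabla^2\psi$ as a Riemannian metric. Its weighted Ricci curvature was computed by Kolesnikov (2014), and we rederive his formula in \eqref{ric}. We then use a two-point maximum principle of the kind found in Andrews and Clutterbuck (2013), which is the analytic form of reflection coupling (Cranston 1991). The variation fields are weighted as in the comparison geometry of Wylie (2017). The new step is to apply this principle to two Bregman divergences of $\psi$, based at $u+h$ and $u-h$. Their weighted Laplacians are bounded above on the whole space. Hence no Euclidean cut-off is needed, and the eccentricity of the target never enters.

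\medskip
\noindent\textbf{Proof.} Put $G:=-\log g$ and $W:=-\log f$. In Steps 1 and 2 we assume that $G$ and $W$ are finite and smooth on $\R^d$, that $\PP$ has finite second moments, and that
\begin{equation}\label{smooth}
\nabla^2G\ge c_1I,\qquad \nabla^2W\le c_2I\qquad\text{for some }c_1,c_2>0 .
\end{equation}
For smooth positive densities on $\R^d$, the map $\nabla\psi$ is a smooth diffeomorphism of $\R^d$ (Cordero-Erausquin and Figalli 2019). Under \eqref{smooth}, its inverse is $\sqrt{c_2/c_1}$-Lipschitz (Caffarelli 2000; see Chewi and Pooladian 2023 for this form). Therefore $H:=\nabla^2\psi$ is a complete Riemannian metric on $\R^d$. We denote its gradient, Laplacian, Hessian and distance by $\nabla_H$, $\Delta_H$, $\Hess$ and $\operatorname{dist}_H$.

\smallskip
\emph{Step 1: curvature.} The Monge--Amp\`ere equation is
\begin{equation}\label{MA}
\log\det H=W(\nabla\psi)-G .
\end{equation}
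Thus $\mu$ has density $e^{-\chi}$ with respect to Riemannian volume, where $\chi:=(G+W(\nabla\psi))/2$. Write $H^{-1}=(H^{ij})$, use subscripts on $\psi$, $G$ and $W$ for derivatives, and sum over repeated indices. By \eqref{MA}, the weighted Laplacian is
\[
L:=\Delta_H-\langle\nabla_H\chi,\nabla_H\,\cdot\,\rangle_H
=e^{G}\partial_i\big(e^{-G}H^{ij}\partial_j\,\cdot\,\big)
=H^{ij}\partial_{ij}-W_j(\nabla\psi)\,\partial_j .
\]
Fix a constant vector $e$ and put $M:=H^{-1}\partial_eH$. Differentiating \eqref{MA} once and twice gives
\begin{equation}\label{diff}
L\psi_e=-G_e,\qquad L\psi_{ee}=\tr M^2+(He)'\nabla^2W(He)-G_{ee}.
\end{equation}
We have $\nabla_H\psi_e=e$, whose squared length is $\psi_{ee}$. The Christoffel symbols are $\frac12H^{kl}\psi_{ijl}$, so $\Hess\psi_e=\frac12\partial_eH$. With $\Ric_\chi:=\Ric+\Hess\chi$, Bochner's formula for $\psi_e$ reads
$\frac12L\psi_{ee}=\frac14\tr M^2-G_{ee}+\Ric_\chi(e,e)$. Hence
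\begin{equation}\label{ric}
\Ric_\chi(e,e)=\tfrac14\tr M^2+\tfrac12(He)'\nabla^2W(He)+\tfrac12G_{ee}.
\end{equation}
Let $\dot W:=\partial_e[W(\nabla\psi)]$ and $\dot G:=G_e$. The eigenvalues of $M$ are real, so $\tr M^2\ge(\tr M)^2/d=(\dot W-\dot G)^2/d$. Convexity of $e^{W/d}$ gives $(He)'\nabla^2W(He)\ge-\dot W^2/d$. Finally, $G_{ee}\ge0\ge-\dot G^2/d$. Substituting in \eqref{ric},
\begin{equation}\label{CD}
\Ric_\chi(e,e)\ge\frac{(\dot W-\dot G)^2-2\dot W^2-2\dot G^2}{4d}=-\frac{(\partial_e\chi)^2}{d}.
\end{equation}

\smallskip
\emph{Step 2: the two-point argument.} For $a\in\R^d$, let
\[
D_a(v):=\psi(a)-\psi(v)-\langle\nabla\psi(v),a-v\rangle\ \ge0 .
\]
With $x=\nabla\psi(v)$, this equals $\psi(a)+\psi^*(x)-\langle a,x\rangle$. The conjugate $\psi^*$ is superlinear, so $D_a(v)\to\infty$ as $\|v\|\to\infty$. From \eqref{diff} and the definition of $L$,
\[
L\psi=d-\langle\nabla W,\nabla\psi\rangle,\qquad
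L\langle v,\nabla\psi\rangle=2d-\langle\nabla W,\nabla\psi\rangle-\langle\nabla G,v\rangle .
\]
By convexity of $G$, it follows that
\begin{equation}\label{LD}
LD_a(v)=d+\langle\nabla G(v),a-v\rangle\le d+G(a)-\inf G .
\end{equation}

Take $a:=u+h$ and $b:=u-h$, and put $\delta:=\psi(a)+\psi(b)-2\psi(u)$. Then $LD_a\le N$, $LD_b\le N$, and $D_a+D_b=\delta+2D_u$. Fix $N'>N$ and $\lambda>\sqrt{2N'\delta}$. Let $\omega(r):=\lambda r-N'r^2/2$ for $0\le r\le\lambda/N'$, and continue $\omega$ by its maximal value $\lambda^2/(2N')>\delta$. We claim that
\begin{equation}\label{two}
J(v,v'):=D_a(v)+D_b(v')+\omega\big(\operatorname{dist}_H(v,v')\big)\ge\delta\qquad\text{for all }v,v'.
\end{equation}

Suppose not, and let $(v,v')$ minimize $J$. Then $r:=\operatorname{dist}_H(v,v')$ lies in $(0,\lambda/N')$, so $\omega'(r)>0$ and $\omega''(r)=-N'$. Let $\gamma:[0,r]\to\R^d$ be a minimizing unit-speed geodesic from $v$ to $v'$. Since $\omega$ is nondecreasing, $\gamma$ minimizes
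\[
D_a(\text{initial point})+D_b(\text{final point})+\omega(\text{length})
\]
over all curves. The first variation gives
\begin{equation}\label{first}
\nabla_HD_a(v)=\omega'(r)\dot\gamma(0),\qquad\nabla_HD_b(v')=-\omega'(r)\dot\gamma(r).
\end{equation}
Sliding one endpoint at a time along the extended geodesic gives
\begin{equation}\label{slide}
\Hess D_a(\dot\gamma(0),\dot\gamma(0))\ge N',\qquad\Hess D_b(\dot\gamma(r),\dot\gamma(r))\ge N'.
\end{equation}

Complete $\dot\gamma$ to a parallel orthonormal frame $\dot\gamma,E_2,\dots,E_d$, and put $s(t):=\exp(\chi(\gamma(t))/d)$. Consider the variations $\exp_{\gamma(t)}(\eps s(t)E_i(t))$, $i\ge2$, whose first variation of length vanishes. Summing their second variations and adding \eqref{slide}, with weights $s(0)^2$ and $s(r)^2$, we get
\[
s(0)^2\big(\Delta_HD_a(v)-N'\big)+s(r)^2\big(\Delta_HD_b(v')-N'\big)
\ge\omega'(r)\int_0^r\big\{s^2\Ric(\dot\gamma,\dot\gamma)-(d-1)\dot s^2\big\}\,dt .
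\]
By \eqref{first}, replacing $\Delta_H$ with $L$ adds $\omega'(r)[s^2\dot\chi]_0^r$ to the left-hand side, where $\dot\chi$ is the derivative of $\chi\circ\gamma$. Hence
\begin{multline*}
s(0)^2\big(LD_a(v)-N'\big)+s(r)^2\big(LD_b(v')-N'\big)\\
\ge\omega'(r)\int_0^r\big\{s^2\Ric_\chi(\dot\gamma,\dot\gamma)+2s\dot s\dot\chi-(d-1)\dot s^2\big\}\,dt .
\end{multline*}
Since $\dot s=s\dot\chi/d$, inequality \eqref{CD} shows that the integrand is at least $s^2\dot\chi^2/d^2\ge0$. The left-hand side is negative by \eqref{LD}. This contradiction proves \eqref{two}.

The Euclidean gradient of $D_a$ at $u$ is $-H(u)h$. Thus, as $t\downarrow0$,
\[
J(u+th,u)=\delta-t\,h'H(u)h+\lambda t\,(h'H(u)h)^{1/2}+o(t),
\]
and \eqref{two} gives $h'H(u)h\le\lambda^2$. Letting $\lambda^2\downarrow2N'\delta$ and $N'\downarrow N$ yields \eqref{key}.

\smallskip
\emph{Step 3: approximation.} We use the following standard stability fact. If $\mu_k\to\mu$ and $\PP_k\to\PP$ weakly, with $\mu_k$ having a positive density on $\Omega$, then the normalized potentials $\psi_k$ converge to $\psi$ locally uniformly on $\Omega$. Indeed, the couplings converge to the unique cyclically monotone coupling of $\mu$ and $\PP$ (McCann 1995), so every point of its support is a limit of points in the graphs of $\partial\psi_k$. Monotonicity then bounds $\partial\psi_k$ locally uniformly on $\Omega$, and any limit of $\psi_k$ has gradient $\nabla\psi$ almost everywhere.

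Suppose first that $\PP$ has compact support, and put $w:=f^{-1/d}$. For $\phi=G$ or $\phi=w$, the Moreau envelope $\phi^{(k)}:=\inf_z\{\phi(z)+k\|\cdot-z\|^2\}$ is convex, has Hessian at most $2kI$, and increases to $\phi$. Convolving with a narrow symmetric kernel gives a smooth convex $\tilde\phi^{(k)}$ between $\phi^{(k)}$ and $\phi^{(k)}+1/k$. Set
\[
G^k(u):=\tilde G^{(k)}(u)+\|u\|^2/k,\qquad w^k(x):=\tilde w^{(k)}(x)+\tfrac1k\textstyle\sum_i\cosh x_i .
\]
The densities proportional to $e^{-G^k}$ and $(w^k)^{-d}$ satisfy the assumptions of Steps 1 and 2, because $\nabla^2\log w^k\le\nabla^2w^k/w^k$ is bounded above. Before normalization they are dominated by the integrable functions $e^{-G^{(1)}}$ and $(w^{(1)})^{-d}$, so they converge in $L^1$ to $g$ and $f$. Also, $\inf G^k\ge\inf G$, and $G^k\to G$ locally uniformly on $\Omega$.

Consequently \eqref{key} passes to the limit in the sense of distributions. Conditioning $\PP$ on large balls, which preserves $\Cl_0$, removes the assumption of compact support in the same way. The right-hand side of \eqref{key} is continuous in $u$ and $\psi$ is convex. Hence the distributional Hessian of $\psi$ is locally bounded, and \eqref{key} holds almost everywhere. \qed

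\medskip
When $\mu$ is uniform on a convex body, $N=d$. If $\PP$ is supported on a bounded set $K$, we obtain
\[
\|\nabla^2\psi(u)\|_{\rm op}\le 2d\,\operatorname{diam}(K)/\operatorname{dist}(u,\partial\Omega),
\]
whatever the shapes of $\Omega$ and $K$.

The constant $2d$ in \eqref{key} cannot be replaced with one smaller than $(d+1)/2$. To see this, let $\mu$ be uniform on the unit $\ell_1$-ball and $\PP$ uniform on $[-1,1]\times[-\eps,\eps]^{d-1}$. As $\eps\to0$, the potential converges to the even function of $u_1$ with derivative $1-(1-u_1)^d$ on $[0,1]$. Its second derivative at $0$ is $d$, and its second difference with step one is $2d/(d+1)$.

\section{Quantile volumes based on a log-concave reference}

\subsection{An upper bound for all covariances}

We first record standard bounds on level sets.

\begin{lemma}\label{lem:level}
Let $z\ge1$ and $K:=\{f\ge z^{-d}\fm\}$.
\begin{enumerate}
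\item[(i)] If $\PP\in\Cl_\alpha$ with $0<\alpha<\infty$, and $\beta:=d/(d+\alpha)$, then $(\fm|K|)^{1/d}\le(e/\beta)z^\beta$.
\item[(ii)] If $\PP\in\Cl_\infty$, then $(\fm|K|)^{1/d}\le e\max(1,\log z)$ and $\PP(f\le z^{-d}\fm)\le(2/\sqrt z)^d$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof.} Place a mode of $f$ at the origin. Take $t=\beta z^{-\beta}$ in (i) and $t=1/\max(1,\log z)$ in (ii). Convexity of $f^{-\beta/d}$, respectively of $-\log f$, gives $f\ge e^{-d}\fm$ on $tK$. Hence $e^{-d}\fm t^d|K|\le1$. In (ii), $(f(x)\fm)^{1/2}\le f(x/2)$, so $\E(\fm/f(X))^{1/2}\le2^d$, and Markov's inequality applies. \qed

\medskip
For any bounded density, $\fm V_*(p)\ge p$. For log-concave $f$, the choice $z=4e^2$ gives
\begin{equation}\label{Vstar}
\fm V_*(p)\le10^d\qquad\text{for }p\le1-e^{-d}.
\end{equation}

\begin{theorem}\label{thm:up}
Let $\mu$ be spherical and log-concave, and let $1/2\le p<1$.
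\begin{enumerate}
\item[(i)] If $\PP$ is log-concave, then $f\ge(c(1-p)/d)^{6d}\fm$ on $R_\mu(p)$, and
\[
\Ex_\mu(X,p)\le C\log\frac d{1-p}.
\]
\item[(ii)] If $\PP\in\Cl_\alpha$ with $0<\alpha<\infty$, then $\Ex_\mu(X,p)\le C_{d/\alpha}\,(d/(1-p))^{3d/\alpha}$, where $C_{d/\alpha}$ depends only on $d/\alpha$.
\end{enumerate}
Both statements remain true when $R_\mu(p)$ is replaced with its convex hull.
\end{theorem}

\noindent\textbf{Proof.} Put $\eps:=1-p$, $r:=r_p$ and $r':=r_{(1+p)/2}$, and regard $g$ as a function of the radius. Note that $r'\B\subset\Omega$. Since $g$ is nonincreasing, $(r'/r)^d\ge1+\eps/2$, and so $r'-r\ge r\eps/(4d)$.

Since $\mu(g\le g(r'))\ge\eps/2$, Lemma \ref{lem:level}(ii) gives $g(r')\ge(\eps/8)^dg(0)$. Also, $g(0)(2r)^d\ge1/2$. Therefore $g\ge(\eps/(32r))^d$ on $r'\B$, and $N\le8d/\eps$ in \eqref{key} whenever $u\pm h\in r'\B$.

For $j\ge0$, let $\rho_j:=r'-2^{-j}(r'-r)$, let $K_j$ be the convex hull of $\nabla\psi(\rho_j\B)$, and put $m_j:=(\fm|K_j|)^{1/d}$. The sequence $m_j$ is nondecreasing and bounded, and $\Ex_\mu(X,p)\le2m_0$.

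Every convex body $K$ lies in a rectangular box of volume at most $d!\,|K|$ (Macbeath 1951). To obtain it, take the first axis along a diameter, note that $|K|$ is at least $1/d$ times the product of the diameter and the volume of the projection along it, and iterate. Let $e_i$ and $b_i$ be the axes and side lengths of such a box for $K_{j+1}$, and put $\tau:=\rho_{j+1}-\rho_j$. For $u\in\rho_j\B$,
\[
\psi(u+\tau e_i)+\psi(u-\tau e_i)-2\psi(u)=\int_0^\tau\langle\nabla\psi(u+te_i)-\nabla\psi(u-te_i),e_i\rangle\,dt\le\tau b_i .
\]
Theorem \ref{thm:reg} and Hadamard's inequality give, almost everywhere on $\rho_j\B$,
\[
\det\nabla^2\psi\le\prod_{i=1}^d\frac{16d\,b_i}{\eps\tau}\le\Big(\frac{16d^2}{\eps\tau}\Big)^d|K_{j+1}| .
\]
The equation $g=f(\nabla\psi)\det\nabla^2\psi$ holds $\mu$-almost everywhere (McCann 1997). With $A:=2^{11}(d/\eps)^3$, it follows that
\begin{equation}\label{dens}
f\ge\big(2^{j+1}A\,m_{j+1}\big)^{-d}\fm
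\end{equation}
at $\nabla\psi(u)$ for almost every $u\in\rho_j\B$. Since $\nabla\psi$ is continuous and the level sets of $f$ are closed and convex, \eqref{dens} holds on all of $K_j$.

For $\PP\in\Cl_\alpha$, Lemma \ref{lem:level}(i) now yields
\[
m_j\le(e/\beta)\big(2^{j+1}A\,m_{j+1}\big)^\beta .
\]
Since $\beta<1$ and $m_j$ is bounded, iteration gives $m_0\le m_1\le C_\beta A^{\beta/(1-\beta)}$. As $\beta/(1-\beta)=d/\alpha$, this proves (ii).

A log-concave $\PP$ belongs to $\Cl_d$, so $m_1\le CA$. Then \eqref{dens} gives $f\ge(CA^2)^{-d}\fm$ on $K_0$, which is the density bound in (i). Lemma \ref{lem:level}(ii) turns it into $m_0\le e\log(CA^2)$. \qed

\subsection{Extreme changes of units}

Our lower bounds come from rescaling the coordinates of a fixed random vector $Y$ with density $f$. Write $y_{<j}:=(y_1,\dots,y_{j-1})$ and
\[
q_j(y):=\PP(Y_j\le y_j\mid Y_{<j}=y_{<j}),\qquad\ell_j(y):=-\log\big(2\min\{q_j(y),1-q_j(y)\}\big).
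\]
The Knothe--Rosenblatt map $T$ sends $y$ to the point $u$ that has the same conditional levels $q_j$ under $\mu$. If $U\sim\mu$, the symmetry of $\mu$ gives
\begin{equation}\label{KR}
\PP\big(|U_j|\ge|u_j|\ \big|\ U_{<j}=u_{<j}\big)=e^{-\ell_j(y)}.
\end{equation}
Put $\Gamma_p:=\{y:\ f(y)>0,\ \|T(y)\|<r_p\}$.

\begin{lemma}\label{lem:KR}
Let $\mu$ and $Y$ have finite second moments, and let $f$ be upper semicontinuous. With $\Lambda_\eps:=\operatorname{diag}(1,\eps,\dots,\eps^{d-1})$ and $V_*$ computed for $Y$,
\[
\liminf_{\eps\to0}\ \Ex_\mu(\Lambda_\eps Y,p)^d\ge|\Gamma_p|/V_*(p).
\]
\end{lemma}

\noindent\textbf{Proof.} Let $\pi_\eps$ be the law of $(U,Y)$ when $U$ and $\Lambda_\eps Y$ are optimally coupled. It is optimal for the cost $\sum_j\eps^{j-1}(u_j-y_j)^2$. For absolutely continuous marginals with finite second moments, these plans converge weakly to the law of $(T(Y),Y)$ (Carlier et al.\ 2010). The volume of the quantile region of $\Lambda_\eps Y$, divided by $\det\Lambda_\eps$, is at least
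\[
\int1_{[\|u\|<r_p]}\,f(y)^{-1}\,d\pi_\eps(u,y).
\]
The integrand is nonnegative and lower semicontinuous, and its integral under the limit plan is $|\Gamma_p|$. \qed

\begin{lemma}\label{lem:central}
Let $\mu$ be spherical and log-concave. If
\[
\sum_{j=1}^d\frac{\ell_j(y)^2}{d-j+1}\le\frac1{2500},
\]
then $\|T(y)\|<r_{1/2}$.
\end{lemma}

\noindent\textbf{Proof.} Let $r:=r_{1/2}$ and $u:=T(y)$. From $g(0)|r\B|\ge1/2$ and $g(4r)|4r\B|\le1$, we get $g(4r)\le2^{-d}g(0)$. By concavity, $\log g$ decreases at rate at least $d\log2/(4r)$ beyond $4r$.

Suppose that $\rho:=\|u_{<j}\|<r$, and put $k:=d-j+1$. Given $U_{<j}=u_{<j}$, the vector $Z:=(U_j,\dots,U_d)$ is spherical and log-concave. The density of $\|Z\|$ is proportional to $t^{k-1}g((\rho^2+t^2)^{1/2})$, and its logarithm decreases at rate at least $d/(10r)\ge1/(5r)$ for $t\ge16r$. Thus $\E\|Z\|\le21r$ and $\E|Z_1|\le21r/\sqrt k$.

The density $\phi$ of $Z_1$ is symmetric and log-concave. Since $\phi\le\phi(0)$, we have $4\phi(0)\E|Z_1|\ge1$. Log-concavity of the survival function gives $\PP(|Z_1|\ge t)\le e^{-2\phi(0)t}$. By \eqref{KR}, therefore, $|u_j|\le42\,r\,\ell_j(y)/\sqrt k$. Induction on $j$ gives $\|u\|\le42r/50$. \qed

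\subsection{Optimality of the logarithm}

\begin{theorem}\label{thm:low}
For every $d$ and every spherical log-concave $\mu$ on $\R^d$, there is a log-concave random vector $X$ such that
\[
\Ex_\mu(X,p)\ge c\log d\qquad\text{for all }p\in[1/2,\,1-e^{-d}].
\]
\end{theorem}

We construct a distribution for which a large set of points of very low density looks central, one coordinate at a time. A few coordinates form a probability vector $\theta$. The others are uniform in boxes whose sizes depend on $\theta$. Each time a box is observed near its center, the conditional mode of $\theta$ moves to the next vertex of the simplex, where the joint density is lower.

\medskip
\noindent\textbf{Proof.} Since $\Ex_\mu\ge1$, we may assume that $d$ is large. Put
\[
m:=\lfloor d^{1/5}\rfloor,\qquad n:=\lfloor d/m\rfloor-1,\qquad a:=\tfrac18,\qquad\sigma:=\tfrac14(1+a\log m)\,m^{-a}.
\]
The function $(1+\log z)/z$ decreases on $[1,\infty)$, so
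\begin{equation}\label{sigma}
\sigma t^a\le\tfrac14(1+a\log t)\qquad\text{for }1\le t\le m .
\end{equation}
For $1\le j\le m$ and $0\le k\le m$, let $s_{jk}:=(j-k+1)^{-a}$ if $k\le j$, and $s_{jk}:=\sigma$ if $k>j$. Let $w_0:=0$ and $w_k:=w_{k-1}+a\log((m-k+2)/2)$. For a probability vector $\theta=(\theta_0,\dots,\theta_m)$ and $1\le k\le m$, define
\[
s_j(\theta):=\sum_l\theta_ls_{jl},\qquad w(\theta):=\sum_l\theta_lw_l,\qquad\Phi_k(\theta):=\sum_{j=k}^m\log s_j(\theta)-w(\theta).
\]
Denote the vertices of the simplex by $\mathbf e_0,\dots,\mathbf e_m$.

\smallskip
\emph{Step 1: $\mathbf e_k$ maximizes $\Phi_k$ on the face spanned by $\mathbf e_{k-1},\dots,\mathbf e_m$.} By concavity, it suffices to check that
\begin{equation}\label{vertex}
\sum_{j=k}^m\Big(\frac{s_{jl}}{s_{jk}}-1\Big)\le w_l-w_k\qquad\text{for }k-1\le l\le m .
\end{equation}
For $l=k-1$, the left-hand side is
\[
\sum_{i=1}^{m-k+1}\Big\{\Big(\frac i{i+1}\Big)^a-1\Big\}\le-a\sum_{i=1}^{m-k+1}\frac1{i+1}\le w_{k-1}-w_k .
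\]
For $l=k+t$ with $t\ge1$, put $\nu:=m-l+1$ and $M:=\max(t,\nu)$. The terms with $j<l$ contribute at most $t(\sigma t^a-1)$. The other terms contribute
\[
\sum_{i=1}^\nu\big\{(1+t/i)^a-1\big\}\le\frac t2+at\log\frac Mt ,
\]
where we used $(1+x)^a-1\le\sqrt x/4$ for $i\le t$ and $(1+x)^a-1\le ax$ for $i>t$. By \eqref{sigma}, the left-hand side of \eqref{vertex} is thus at most $t(a\log M-1/4)$. The right-hand side is
\[
a\sum_{i=1}^t\log\frac{\nu+i}2\ge at\log\frac M{2e}\ge t\Big(a\log M-\frac14\Big).
\]
This proves \eqref{vertex}.

\smallskip
\emph{Step 2: the distribution.} Order the coordinates of $\R^d$ as
\[
y=(\theta_0,z_1,\theta_1,z_2,\dots,\theta_{m-1},z_m,z_{m+1}),
\]
where $z_1,\dots,z_m\in\R^n$ and $z_{m+1}$ collects the remaining coordinates, of which there are fewer than $m$. Set $\theta_m:=1-\sum_{k<m}\theta_k$ and $s_{m+1}:=1$. Let $Y$ have density $f=Z^{-1}e^{-nw(\theta)}$ on the polytope where $\theta$ is a probability vector and $\|z_j\|_\infty\le s_j(\theta)$ for all $j$. This density is log-concave, and $\fm=1/Z$. By Step 1 with $k=1$,
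\begin{equation}\label{Z}
Z=2^{d-m}\int e^{n\Phi_1(\theta)}\,d\theta\le2^{d-m}(m!)^{-an}.
\end{equation}

Let $\eta:=1/(nm^3)$ and $\eps_i:=\frac1{400}((d-i+1)/d)^{1/2}$. Let $\mathcal A$ be the box on which $\theta_0,\dots,\theta_{m-1}\in[\eta,2\eta]$ and every other coordinate satisfies $|y_i|\le\sigma\eps_i$. Note that
\begin{equation}\label{room}
s_j(\theta)\ge\sigma(1-2m\eta)\ge\sigma/2\qquad\text{whenever }\theta_0,\dots,\theta_{j-1}\le2\eta .
\end{equation}
In particular, $f>0$ on $\mathcal A$.

\smallskip
\emph{Step 3: $\mathcal A\subset\Gamma_{1/2}$, up to a null set.} Fix $y\in\mathcal A$. Suppose first that $y_i$ is a coordinate of some $z_j$. Given $\theta$, these coordinates of $Y$ are independent and uniform. So, by \eqref{room}, the law of $Y_i$ given $Y_{<i}=y_{<i}$ is a mixture of centered uniform laws of half-length at least $\sigma/2$. Therefore $\ell_i(y)\le-\log(1-2\eps_i)\le4\eps_i$. Together, these coordinates contribute at most $10^{-4}$ to the sum in Lemma \ref{lem:central}.

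Suppose next that $y_i=\theta_{k-1}$. Given the preceding coordinates, the constraints on $z_1,\dots,z_{k-1}$ hold automatically, by \eqref{room}. Hence $(\theta_{k-1},\dots,\theta_m)$ has conditional density proportional to $e^{n\Phi_k(\theta)}$ on a simplex. Parametrize this simplex by the $\theta_l$ with $l\ge k-1$ and $l\ne k$. Its volume is at most one.

Since $1/(4m)\le s_{jl}\le1$ and $0\le w_l\le m^2$, the function $\Phi_k$ is $5m^2$-Lipschitz for the $\ell_1$-norm. Every admissible $\theta$ is within $4m\eta$ of the face in Step 1, so $n\Phi_k(\theta)\le n\Phi_k(\mathbf e_k)+20$. If all components of $\theta$ other than $\theta_k$ are at most $3\eta$, then $n\Phi_k(\theta)\ge n\Phi_k(\mathbf e_k)-30$. Each of the events $\{\theta_{k-1}\le\eta\}$ and $\{\theta_{k-1}\ge2\eta\}$ therefore has conditional probability at least $e^{-50}\eta^m$. It follows that $\ell_i(y)\le50+m\log(nm^3)$.

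For these $m$ coordinates, $d-i+1>n$. Their total contribution to the sum in Lemma \ref{lem:central} is thus $O(d^{-1/5}\log^2d)$, and that lemma applies for large $d$.

\smallskip
\emph{Step 4: the volume.} We have $\prod_{i=1}^d\eps_i\ge c^d$, $m!\ge(m/e)^m$ and $d-2m\le mn\le d$. By \eqref{Z},
\[
\fm|\mathcal A|\ge c^d\,\eta^m\sigma^d(m!)^{an}\ge(c\,\sigma m^a)^d\ge(c\log d)^d .
\]
By Lemma \ref{lem:KR}, for small $\eps$ the vector $X=\Lambda_\eps Y$, with density $f_X$, satisfies $\|f_X\|_\infty V_\mu(1/2)\ge(c\log d)^d$. Since $V_\mu$ is nondecreasing, \eqref{Vstar} completes the proof. \qed

\section{Quantile volumes based on the spherical uniform reference}

\subsection{Unstandardized risks}

The pole of the density of $\U_d$ changes the answer.

\begin{theorem}\label{thm:Ulow}
Let $\Ex^*(p):=\sup_\Lambda\Ex_{\U_d}(\Lambda Y,p)$, the supremum being over positive diagonal matrices.
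\begin{enumerate}
\item[(i)] If $Y$ has independent Laplace coordinates, then $\Ex^*(p)\ge cd$ for $1/2\le p\le1-e^{-d}$.
\item[(ii)] If $Y$ is standard Gaussian, then $\Ex^*(p)\ge c\sqrt d$ for $1/2\le p\le1-e^{-d}$.
\item[(iii)] If $Y$ is spherical Student with $\alpha>2$ degrees of freedom and $\lfloor(d-2)^2/4\rfloor\ge\alpha+1$, then $\Ex^*(p)=\infty$ for every $p\in(0,1)$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} Let $U\sim\U_d$ and $j\ge3$. The norm of $(U_1,\dots,U_j)$ is a uniform variable multiplied by an independent factor, so its density is nonincreasing. Given $U_{<j}$, the density of $U_j/\|U_{<j}\|$ is therefore $(1+t^2)^{-(j-1)/2}$ times a nonincreasing function of $|t|$.

It follows that $B:=\|U_{<j}\|^2/\|U_{<j+1}\|^2$ has conditional density $b^{(j-2)/2-1}$ times a nondecreasing function of $b\in(0,1)$. Hence $\PP(B\le b\mid U_{<j})\le b^{(j-2)/2}$. By \eqref{KR}, the point $u=T(y)$ satisfies $\|u_{<j+1}\|\le\|u_{<j}\|\exp(\ell_j(y)/(j-2))$. Thus
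\begin{equation}\label{prod}
\|T(y)\|\le\|(u_1,u_2)\|\,\exp\sum_{j=3}^d\frac{\ell_j(y)}{j-2}.
\end{equation}

In cases (i) and (ii), put $t_j:=y_j$ and $J_j:=1$. In case (iii), scale $Y$ so that $f$ is proportional to $(1+\|y\|^2)^{-(d+\alpha)/2}$, and put
\[
t_j:=y_j(1+\|y_{<j}\|^2)^{-1/2},\qquad J_j(t):=(1+t^2)^{(d-j)/2}.
\]
In all three cases, $dy=\prod_jJ_j(t_j)\,dt_j$ with $J_j\ge1$. Moreover, the $t_j$ are independent under the law of $Y$, with bounded symmetric densities $\phi_j$. In case (iii) this follows from $1+\|y\|^2=\prod_j(1+t_j^2)$, and $\phi_j(t)$ is proportional to $(1+t^2)^{-(\alpha+j)/2}$. Consequently $e^{-\ell_j(y)}=S_j(t_j)$, where $S_j(t):=2\int_{|t|}^\infty\phi_j$.

The pair $(u_1,u_2)$ depends only on $(t_1,t_2)$. For $s\le1$, the event $\|(u_1,u_2)\|<s$ has probability at least $s$. Its Lebesgue measure in the $(t_1,t_2)$-plane is thus at least $s/(\|\phi_1\|_\infty\|\phi_2\|_\infty)$. Since $r_p=p$, inequality \eqref{prod} and Fubini's theorem give
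\begin{equation}\label{Gam}
|\Gamma_p|\ge\frac p{\|\phi_1\|_\infty\|\phi_2\|_\infty}\prod_{j=3}^d\int_{\R}J_j(t)\,S_j(t)^{1/(j-2)}\,dt .
\end{equation}

In case (i), $S_j(t)=e^{-|t|}$, so $\fm|\Gamma_p|\ge p\,(d-2)!$. In case (ii), $S_j(t)\ge ce^{-t^2}$, so $\fm|\Gamma_p|\ge p\,c^d\sqrt{(d-2)!}$. Lemma \ref{lem:KR} and \eqref{Vstar} give (i) and (ii).

In case (iii), $S_j(t)$ is of order $|t|^{-(\alpha+j-1)}$ at infinity. The $j$th integral in \eqref{Gam} therefore diverges as soon as $(d-j)(j-2)\ge\alpha+1$. The maximum of the left-hand side over $j$ is $\lfloor(d-2)^2/4\rfloor$, and Lemma \ref{lem:KR} concludes. \qed

\medskip
For instance, for a $t_3$ vector in dimension six, the ratio of the center-outward median volume to \eqref{ell} can be made arbitrarily large by changing the units of the components. By Theorem \ref{thm:up}(ii), this cannot happen with any log-concave reference.

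\subsection{Standardized risks}

For log-concave risks, a large excess requires a very ill-conditioned covariance.

\begin{theorem}\label{thm:Uup}
Let $X$ be log-concave with covariance $\Sigma$, and put $\kappa:=(\det\Sigma)^{1/d}/\lambda_{\min}(\Sigma)$. For $1/2\le p<1$,
\[
\Ex_{\U_d}(X,p)\le C\log\frac{2\kappa}{1-p}.
\]
\end{theorem}

We use three results from convex geometry. For a convex body $M$, $|M-M|\le4^d|M|$ (Rogers and Shephard 1957). For a symmetric convex body $D$ with polar $D^\circ$, $|D|\,|D^\circ|\ge c^d|\B|^2$ (Bourgain and Milman 1987). For a log-concave density, $\fm(\det\Sigma)^{1/2}\le C^d$. The last is the slicing theorem of Klartag and Lehec (2025), in its equivalent form for densities.

\medskip
\noindent\textbf{Proof.} Translate and dilate $X$ so that $\E X=0$ and $\det\Sigma=1$. The ellipsoid $E:=\sqrt d\,\Sigma^{1/2}\B$ has volume at most $C^d$ and contains $\rho\B$, where $\rho:=\sqrt{d/\kappa}$. For $t\ge4$, let $K:=\{f\ge e^{-td}\fm\}$. By Lemma \ref{lem:level},
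\[
\fm|K|\le(et)^d,\qquad\PP(K^c)\le2^de^{-td/2}.
\]

By Markov's inequality, $S:=K\cap2E$ has probability at least $1/2$, so $\fm|S|\ge1/2$. A maximal family of disjoint translates $x_i+S$ with $x_i\in K$ lies in $2K$, and hence has at most $2(2et)^d$ members. By maximality, the sets $x_i+4E$ cover $K$. Thus $M:=K+E$ has volume at most $(Ct)^d$.

Suppose that some $y\notin M$ belongs to $\partial\psi(u)$, with $\|u\|\le p$. There is a unit vector $\xi$ such that $\langle y-x,\xi\rangle>\rho$ for all $x\in K$. Fix $x_0\in K$, and let
\[
Z:=\big\{z\in\rho(M-M)^\circ:\ \langle y-x_0,z\rangle\ge0\big\}.
\]
Since $M-M\supset2\rho\B$, we have $Z\subset\frac12\B$. The Rogers--Shephard and Bourgain--Milman inequalities give $|Z|\ge(c/(t\sqrt\kappa))^d|\B|$. For $z\in Z$ and $x\in K$,
\[
\langle y-x,\xi+z\rangle>\rho+\langle x_0-x,z\rangle\ge0 .
\]
The point $v:=u+\frac12(1-p)(\xi+z)$ lies in the open unit ball. If $\psi$ is differentiable at $v$, monotonicity gives $\langle y-\nabla\psi(v),\xi+z\rangle\le0$, and so $\nabla\psi(v)\notin K$. The density of $\U_d$ is at least $1/(d|\B|)$ on $\B$. Hence
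\[
2^de^{-td/2}\ge\PP(K^c)\ge\Big(\frac{c(1-p)}{t\sqrt\kappa}\Big)^d .
\]
This is false for $t=C'\log(2\kappa/(1-p))$ with a large enough universal $C'$. For that $t$, we conclude that $R_{\U_d}(p)\subset M$, so $V_{\U_d}(p)\le(Ct)^d$. The slicing theorem gives $V_*(p)\ge1/(2\fm)\ge c^d$. \qed

\section{Conclusion}

Every spherical reference produces regions with the correct probability content, but the reference decides whether their volumes can be trusted. With a log-concave reference, the excess is at most of order $\log d$ for all log-concave risks in all systems of units, and no such reference does better. It is also bounded on each heavy-tailed class $\Cl_\alpha$, $\alpha>0$. With the spherical uniform reference both guarantees fail. Standardization gives a dimension-free bound for log-concave risks, and should precede the use of center-outward volumes as risk indicators.

Our results concern population regions, and the lower bounds are obtained under extreme changes of units. We have not shown that the orders $d$ and $\sqrt d$ in Theorem \ref{thm:Ulow}, or its threshold for Student distributions, are exact. That would require a substitute for Theorem \ref{thm:reg} which allows for the pole of $\U_d$.

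\section*{Bibliography}

\bib Andrews, B. and Clutterbuck, J. (2013). Sharp modulus of continuity for parabolic equations on manifolds and lower bounds for the first eigenvalue. \emph{Analysis \& PDE}, 6, 1013--1024.

\bib Beirlant, J., Buitendag, S., del Barrio, E., and Hallin, M. (2019). Center-outward quantiles and the measurement of multivariate risk. arXiv:1912.04924.

\bib Borell, C. (1975). Convex set functions in $d$-space. \emph{Periodica Mathematica Hungarica}, 6, 111--136.

\bib Bourgain, J. and Milman, V.D. (1987). New volume ratio properties for convex symmetric bodies in $\R^n$. \emph{Inventiones Mathematicae}, 88, 319--340.

\bib Caffarelli, L.A. (1992). The regularity of mappings with a convex potential. \emph{Journal of the American Mathematical Society}, 5, 99--104.

\bib Caffarelli, L.A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Communications in Mathematical Physics}, 214, 547--563.

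\bib Carlier, G., Figalli, A., and Santambrogio, F. (2024). On optimal transport maps between $1/d$-concave densities. arXiv:2404.05456.

\bib Carlier, G., Galichon, A., and Santambrogio, F. (2010). From Knothe's transport to Brenier's map and a continuation method for optimal transport. \emph{SIAM Journal on Mathematical Analysis}, 41, 2554--2576.

\bib Chernozhukov, V., Galichon, A., Hallin, M., and Henry, M. (2017). Monge--Kantorovich depth, quantiles, ranks and signs. \emph{Annals of Statistics}, 45, 223--256.

\bib Chewi, S. and Pooladian, A.-A. (2023). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. \emph{Comptes Rendus Math\'ematique}, 361, 1471--1482.

\bib Colombo, M. and Fathi, M. (2021). Bounds on optimal transport maps onto log-concave measures. \emph{Journal of Differential Equations}, 271, 1007--1022.

\bib Cordero-Erausquin, D. and Figalli, A. (2019). Regularity of monotone transport maps between unbounded domains. \emph{Discrete and Continuous Dynamical Systems}, 39, 7101--7112.

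\bib Cranston, M. (1991). Gradient estimates on manifolds using coupling. \emph{Journal of Functional Analysis}, 99, 110--124.

\bib Einmahl, J. and Mason, D.M. (1992). Generalized quantile processes. \emph{Annals of Statistics}, 20, 1062--1078.

\bib Hallin, M., del Barrio, E., Cuesta-Albertos, J., and Matr\'an, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. \emph{Annals of Statistics}, 49, 1139--1165.

\bib Klartag, B. and Kolesnikov, A.V. (2015). Eigenvalue distribution of optimal transportation. \emph{Analysis \& PDE}, 8, 33--55.

\bib Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geometric and Functional Analysis}, 35, 1147--1168.

\bib Klein, M., Bethune, L., Ndiaye, E., and Cuturi, M. (2025). Multivariate conformal prediction using optimal transport. arXiv:2502.03609.

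\bib Kolesnikov, A.V. (2011). Mass transportation and contractions. arXiv:1103.1479.

\bib Kolesnikov, A.V. (2014). Hessian metrics, $CD(K,N)$-spaces, and optimal transportation of log-concave measures. \emph{Discrete and Continuous Dynamical Systems}, 34, 1511--1532.

\bib Macbeath, A.M. (1951). A compactness theorem for affine equivalence-classes of convex regions. \emph{Canadian Journal of Mathematics}, 3, 54--61.

\bib McCann, R.J. (1995). Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Mathematical Journal}, 80, 309--323.

\bib McCann, R.J. (1997). A convexity principle for interacting gases. \emph{Advances in Mathematics}, 128, 153--179.

\bib Rogers, C.A. and Shephard, G.C. (1957). The difference body of a convex body. \emph{Archiv der Mathematik}, 8, 220--233.

\bib Thurin, G., Nadjahi, K., and Boyer, C. (2025). Optimal transport-based conformal prediction. arXiv:2501.18991.

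\bib Wylie, W. (2017). A warped product version of the Cheeger--Gromoll splitting theorem. \emph{Transactions of the American Mathematical Society}, 369, 6661--6681.

\bib Zhang, C., Ren, H., Wang, Z., Bao, Y., and Zou, C. (2026). Minimum volume optimal transport for multivariate conformal prediction. arXiv:2610.14907.

\end{document}
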